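# A SHORT PROOF OF THE DIACONIS–FREEDMAN THEOREM ON BAYESIAN BINARY REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response has success probability $f(\xi)$, where $\xi$ is an infinite string of binary covariates, and the data come from a balanced design. The prior picks $k$ with probability $w_k$, positive for infinitely many $k$, and gives independent uniform success probabilities to the $2^k$ patterns of the first $k$ covariates. Diaconis and Freedman (1993) proved that the posterior is consistent at every $f\not\equiv 1/2$, whatever the weights. We derive this from one test statistic, Hoeffding's inequality and the Cauchy–Schwarz inequality. The proof covers their more general $\Gamma$-uniform priors, for which the exceptional function is the limiting prior mean. For those priors, a separate argument gives a necessary and sufficient condition on the weights for consistency at the exceptional function.

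*Key words and phrases.* Posterior consistency, hierarchical prior, binary regression, tests.

## 1. Introduction

Suppose a lender records a long list of yes-or-no facts about each borrower, and later learns whether the loan was repaid. Code the facts as $\xi=(\xi_1,\xi_2,\dots)$ and the outcome as $\eta\in\{0,1\}$. The model is that subjects behave independently, with

$$P\{\eta=1\mid \xi\}=f(\xi). \tag{1.1}$$

A Bayesian who does not know how many of the facts matter may put a prior on that number. Diaconis and Freedman (1993), cited below as DF, showed that such a Bayesian eventually learns $f$, with one possible exception. The purpose of this paper is to give a short proof.

Let $C_k=\{0,1\}^k$, and let $\lambda$ be fair coin-tossing measure on $C_\infty=\{0,1\}^\infty$. A string $s\in C_k$ is identified with the *cell* of sequences that begin with $s$. Let $\Theta$ be the set of measurable $h\colon C_\infty\to[0,1]$, modulo null sets. Norms are taken with respect to $\lambda$. Let $\Theta_k$ consist of the $h$ that are constant on each $s\in C_k$, and write $\theta_s$ or $h(s)$ for the value there. The sets $\Theta_k$ are compact and increasing, and their union is dense in $\Theta$, both in $L_1$ and in $L_2$.

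Given probabilities $\pi_k$ on $\Theta_k$, the prior is

$$\pi=\sum_{k=0}^\infty w_k\pi_k,\qquad w_k\ge 0,\quad \sum_k w_k=1,\quad w_k>0\text{ for infinitely many }k. \tag{1.2}$$

We call $\pi_k$ "model $k$," and write $g_k=\int h\,\pi_k(dh)$ for its mean.

**(1.3) DEFINITION.** The $\pi_k$ are *product priors with limiting mean $g$* if

(a) under each $\pi_k$, the $\theta_s$, $s\in C_k$, are independent, and the law of each has support $[0,1]$;

(b) $\|g_k-g\|_1\to0$.

In the basic example the $\theta_s$ are uniform on $[0,1]$, and $g\equiv1/2$.

The design is *balanced*: stage $n$ has $2^n$ independent subjects, one for each $t\in C_n$. The covariate sequence $\xi(t)$ of subject $t$ is uniformly distributed on the cell $t$, and the response $\eta_t$ follows (1.1). Nothing is assumed about the dependence between stages. Write $P_f$ and $E_f$ for probability and expectation when $f$ is the true parameter, and $\tilde\pi_n$ for the posterior given the data of stage $n$.

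**(1.4) DEFINITION.** The prior is *consistent at $f$* if $\tilde\pi_n\{h\colon\|h-f\|_1\ge\varepsilon\}\to0$ almost surely under $P_f$, for every $\varepsilon>0$.

DF use neighborhoods for convergence in measure. The functions in $\Theta$ are uniformly bounded, so the two definitions agree.

**(1.5) THEOREM.** *Let the designs be balanced, and let $\pi$ be given by* (1.2), *where the $\pi_k$ are product priors with limiting mean $g$. Let $f\ne g$. For every $\varepsilon>0$ there is a $c>0$ such that*

$$E_f\,\tilde\pi_n\{h\colon\|h-f\|_1\ge\varepsilon\}\le\exp(-c2^n)\quad\text{for all large }n.$$

*In particular, $\pi$ is consistent at $f$.*

This contains the main theorem of DF, their Theorem 1.5, which concerns uniform $\theta_s$. It also contains their Theorem 1.8, which concerns the following class of priors.

**(1.6) DEFINITION.** Product priors $\pi_k$ are *$\Gamma$-uniform* if there are constants $0<b\le B<\infty$, a finite set $F\subset(0,1)$ and an integer $n_1$ with these properties: every $\theta_s$ has a density $\gamma_s$ with $b\le\gamma_s\le B$ and mean in $F$; and $g_k=g$ for all $k\ge n_1$.

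At $f=g$ the weights matter. For $\Gamma$-uniform priors their role can be described exactly.

**(1.7) THEOREM.** *Let the designs be balanced, and let $\pi$ be given by* (1.2) *with $\Gamma$-uniform $\pi_k$. Let $l$ be the least $k$ such that $w_k>0$ and $g\in\Theta_k$. Put*

$$a_n=2^{\,n2^l/2}\sum_{k\ge n}w_k .$$

(a) *If $a_n\to0$, then $\pi$ is consistent at $g$.*

(b) *Otherwise, $\pi$ is inconsistent at $g$.*

(c) *If $a_n\ge e^{\delta n}$ along a subsequence, for some $\delta>0$, then the posterior mass of some neighborhood of $g$ tends to $0$ along that subsequence, almost surely under $P_g$.*

Theorem 1.9 of DF deals with exponential decay or growth of $a_n$, and Theorem 1.7 also settles the cases in between. For instance, with uniform $\theta_s$ and $w_k=(1-r)r^k$, there is consistency at $1/2$ if and only if $r<1/\sqrt2$.

One difference between the statements should be noted. DF take $l$ to be the least $k$ with $w_k>0$. That is the same index when $g$ is constant, which is the case they prove in detail. For nonconstant $g$, their inconsistency assertion still follows from Theorem 1.7, since our $l$ is at least theirs. Their consistency assertion, however, needs the requirement $g\in\Theta_l$; see Example 5.9.

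The idea behind Theorem 1.5 is to group the subjects into cells of a large fixed size, and compare the histogram of responses with $f$. A function that is constant on the cells and far from $f$ produces a histogram far from $f$. A model with finer cells produces independent histogram heights, with means near $g$, so this histogram too is far from $f$. Thus one test rejects all the alternatives at once.

Section 2 bounds the posterior in terms of a test, and Section 3 has two estimates. Theorem 1.5 is proved in Section 4. Theorem 1.7 is proved in Section 5, which is not needed for the main result.

The original proof divides the models into four ranges of $k$ and compares their predictive probabilities on the exponential scale. It uses Stirling's formula, entropy inequalities, a compactness argument and a comparison theorem of Hoeffding (1956). For the surviving models, it then shows that the posterior is near the maximum likelihood estimate, using Diaconis and Freedman (1990), and that this estimate is near $f$. None of these steps is needed for Theorem 1.5 here. We do keep DF's cut at $k=n-K$, with $K$ fixed.

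Random covariates were treated by Diaconis and Freedman (1995). Coram and Lalley (2006) proved an analogous theorem for step functions with random jump points, again by estimating predictive probabilities range by range. General consistency theorems, such as those of Barron, Schervish and Wasserman (1999) and Walker (2004), lead to conditions on the tail of the weights. See Coram (2002, Section 2.2.1) and Coram and Lalley (2006, Section 1.3).

The use of tests to bound a posterior is due to Schwartz (1965). It was developed by Le Cam (1973) and Barron (1988); Choi and Ramamoorthi (2008) give a review. It is well known that the testing error need only be small on average over the prior, a point emphasized by Kleijn (2021). Lemmas 2.3 and 3.2 are second-moment forms of these standard arguments. The step that appears to be new is the treatment of all the large models by a single test, in (4.4).

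The link between inconsistency and oscillating functions that are weakly close to the truth is discussed by Walker, Lijoi and Prünster (2005). Bariletto and Walker (2026) use it to remove tail conditions for Gaussian mixtures. In Section 5, the comparison of model $l$ with the models $k\ge n$ comes from DF, and the device of summing square roots is borrowed from Walker (2004).

## 2. Bounding the posterior

Fix $n$. Let $\mu$ be the product of the law of the covariates and counting measure on the responses. Under $P_h$, the data have $\mu$-density

$$L_h=\prod_{t\in C_n}h(\xi(t))^{\eta_t}\,[1-h(\xi(t))]^{1-\eta_t}. \tag{2.1}$$

The predictive density $\rho=\int L_h\,\pi(dh)$ is positive, by Definition 1.3a. Bayes' rule reads

$$\tilde\pi_n(U)=\frac1\rho\int_U L_h\,\pi(dh). \tag{2.2}$$

In the next lemma, $A$ should be thought of as the event that a test accepts $f$.

**(2.3) LEMMA.** *For any measurable $U\subset\Theta$ and any event $A$ determined by the data,*

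$$E_f\,\tilde\pi_n(U)\le P_f(A^c)+\Big[E_f(L_f/\rho)\int_U P_h(A)\,\pi(dh)\Big]^{1/2}.$$

PROOF. The contribution from $A^c$ is at most $P_f(A^c)$. By Cauchy–Schwarz and $\tilde\pi_n(U)^2\le\tilde\pi_n(U)$,

$$\Big[\int_A\tilde\pi_n(U)L_f\,d\mu\Big]^2\le\int\frac{L_f^2}{\rho}\,d\mu\cdot\int_A\tilde\pi_n(U)\,\rho\,d\mu .$$

The first factor is $E_f(L_f/\rho)$. The second is $\int_UP_h(A)\,\pi(dh)$, by (2.2) and Fubini's theorem. □

## 3. Two estimates

The first estimate is from Hoeffding (1963, Theorem 1).

**(3.1) LEMMA.** *Let $S$ be the average of $M$ independent random variables with values in $[0,1]$, and let $\varepsilon>0$. Then $P\{S\ge ES+\varepsilon\}$ and $P\{S\le ES-\varepsilon\}$ are each at most $\exp(-2\varepsilon^2M)$.*

The second says that the factor $E_f(L_f/\rho)$ grows less than exponentially in the sample size.

**(3.2) LEMMA.** *Assume* (1.2) *and Definition* 1.3a. *For every $f\in\Theta$ and $\delta>0$, we have $E_f(L_f/\rho)\le\exp(\delta2^n)$ for all large $n$.*

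PROOF. Fix $\alpha\in(0,1/2)$ with $18\alpha<\delta$, and let

$$V=\{h\colon\ \alpha\le h\le1-\alpha,\ \ \|h-f\|_2\le3\alpha\}.$$

Choose $k$ with $w_k>0$, so large that some $h_0\in\Theta_k$ has $\|h_0-f\|_2\le\alpha$. With positive $\pi_k$-probability, every $\theta_s$ lies in $[\alpha,1-\alpha]$ and within $2\alpha$ of $h_0(s)$. Hence $\pi(V)>0$.

For $h\in V$,

$$\frac{f^2}{h}+\frac{(1-f)^2}{1-h}=1+\frac{(f-h)^2}{h(1-h)}\le1+\frac2\alpha(f-h)^2 .$$

The subjects are independent, and $1+x\le e^x$, so

$$E_f(L_f/L_h)\le\prod_{t\in C_n}\Big[1+\frac2\alpha\,2^n\!\int_t(f-h)^2\,d\lambda\Big]\le\exp(18\alpha2^n).$$

By Cauchy–Schwarz, $\pi(V)^2\le\rho\int_VL_h^{-1}\,\pi(dh)$. Multiply by $L_f/\rho$ and take expectations, to get $E_f(L_f/\rho)\le\exp(18\alpha2^n)/\pi(V)$. The set $V$ does not depend on $n$, and the lemma follows. □

## 4. Proof of Theorem 1.5

We define the test, and then apply it to the true function, the small models and the large models.

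*The test.* Fix $\varepsilon>0$ and a positive integer $K$ with $2^{-K}\le\varepsilon^2$. For $n>K$, let $m=n-K$. Each cell $s\in C_m$ holds $2^K$ subjects. Let $\hat p\in\Theta_m$ be the histogram whose value $\hat p(s)$ is the fraction of successes among them. Put

$$S=\|\hat p-f\|_1,\qquad A=\{S\le2\varepsilon\},\qquad\tau_n=\exp(-2\varepsilon^22^{n-K}).$$

Write $\bar h$ for the function obtained by averaging $h$ over each cell of $C_m$. Since the design is balanced, $E_h\hat p=\bar h$. Averaging is an $L_1$ contraction that fixes $\Theta_m$, so $\|\bar h-h\|_1\to0$ as $n\to\infty$, for each fixed $h$.

The statistic $S$ is the average of the $2^m$ variables $2^m\int_s|\hat p(s)-f|\,d\lambda$, which lie in $[0,1]$. So Lemma 3.1 applies under any law $Q$ that makes the $\hat p(s)$ independent; every $P_h$ is such a law. Jensen's inequality gives $E_QS\ge\|E_Q\hat p-f\|_1$. Therefore, for such $Q$,

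$$\|E_Q\hat p-f\|_1\ge3\varepsilon\quad\text{implies}\quad Q(A)\le\tau_n. \tag{4.1}$$

*The true function.* Under $P_f$, each $\hat p(s)$ has variance at most $2^{-K}/4\le\varepsilon^2/4$. So $E_fS\le\varepsilon/2+\|\bar f-f\|_1\le\varepsilon$ for large $n$. For these $n$, Lemma 3.1 gives

$$P_f(A^c)\le\tau_n. \tag{4.2}$$

*Small models, $k\le m$.* Let $U=\{h\colon\|h-f\|_1\ge3\varepsilon\}$. If $h\in\Theta_m$, then $E_h\hat p=h$. By (4.1),

$$P_h(A)\le\tau_n\quad\text{for all }h\in U\cap\Theta_m. \tag{4.3}$$

*Large models, $k>m$.* This is the only step that uses $f\ne g$. It is enough to prove the theorem for small radii, so assume $3\varepsilon<\|f-g\|_1$.

Let $Q_k=\int P_h\,\pi_k(dh)$. Data with law $Q_k$ can be generated from mutually independent ingredients: the $\theta_{s'}$ for $s'\in C_k$, which define $h$; the covariates $\xi(t)$; and uniform variables $\zeta_t$ on $[0,1]$, with $\eta_t=1$ when $\zeta_t<h(\xi(t))$. For $s\in C_m$, the height $\hat p(s)$ involves only the ingredients with $s'\subset s$ and $t\subset s$. Hence the $\hat p(s)$ are independent under $Q_k$.

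The $Q_k$-mean of $\hat p$ is $\bar g_k$, and

$$\sup_{k>m}\|\bar g_k-g\|_1\le\sup_{k>m}\|g_k-g\|_1+\|\bar g-g\|_1\to0 .$$

So, for large $n$, (4.1) gives

$$Q_k(A)\le\tau_n\quad\text{for all }k>m. \tag{4.4}$$

*Conclusion.* Let $n$ be large. By (4.3) and (4.4), $\int_UP_h(A)\,\pi_k(dh)\le\tau_n$ for every $k$. The same bound therefore holds for the mixture $\pi$. Lemma 3.2, with $\delta=\varepsilon^22^{-K}$, gives $E_f(L_f/\rho)\le\tau_n^{-1/2}$. By Lemma 2.3 and (4.2),

$$E_f\,\tilde\pi_n(U)\le\tau_n+\tau_n^{1/4}. \tag{4.5}$$

This is the required bound, for radius $3\varepsilon$. It shows that $\sum_n\tilde\pi_n(U)$ has finite expectation, so $\tilde\pi_n(U)\to0$ almost surely. □

**(4.6) COROLLARY.** *With the design and prior of Theorem* 1.5, *let $f\in\Theta$ be arbitrary, possibly equal to $g$. For fixed $j$ and $\varepsilon>0$, almost surely under $P_f$,*

$$\tilde\pi_n\{h\in\Theta_j\colon\|h-f\|_1\ge3\varepsilon\}\to0 .$$

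PROOF. Neither (4.2) nor (4.3) used $f\ne g$. Once $m\ge j$ and $n$ is large, they give (4.5) with $U\cap\Theta_j$ in place of $U$. □

## 5. Proof of Theorem 1.7

Now $f=g$, and the $\pi_k$ are $\Gamma$-uniform. Assume $n>\max(l,n_1)$, and abbreviate

$$N=2^n,\qquad d=2^l,\qquad W_n=\sum_{k\ge n}w_k,\qquad\text{so that }a_n=N^{d/2}W_n .$$

In outline, the models $k\ge n$ predict the data exactly as $g$ does. Model $l$ pays a factor of order $N^{-1/2}$ for each of its $d$ parameters, and the models in between pay more. So the outcome depends on how $W_n$ compares with $N^{-d/2}$.

Let $R_k=\int L_h\,\pi_k(dh)/L_g$, and let $\tilde\pi_{k,n}$ be the posterior computed from $\pi_k$. By (2.2),

$$\tilde\pi_n=\sum_kw_kR_k\,\tilde\pi_{k,n}\Big/\sum_kw_kR_k. \tag{5.1}$$

If $k\ge n$, the factors in (2.1) are affine functions of distinct, independent $\theta_s$. Integration replaces each $\theta_s$ by its mean $g(s)$. Thus

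$$R_k=1\quad\text{for }k\ge n. \tag{5.2}$$

For $l\le k<n$, the ratio $R_k$ is a product over cells, and the next lemma handles one cell. Given $M\ge1$, $p\in F$ and a density $\gamma$ with $b\le\gamma\le B$, define two probabilities on $\{0,\dots,M\}$ and their affinity:

$$u(j)=\binom Mjp^j(1-p)^{M-j},\qquad v(j)=\binom Mj\int_0^1\theta^j(1-\theta)^{M-j}\gamma(\theta)\,d\theta,\qquad H=\sum_j\sqrt{u(j)v(j)} .$$

**(5.3) LEMMA.** *There are positive constants $c$ and $D$, depending only on $b$, $B$ and $F$, such that:*

(a) *$v(j)/u(j)\ge cM^{-1/2}$ for all $j$.*

(b) *$H\le DM^{-1/4}$.*

(c) *If $\gamma$ has mean $p$ and $M\ge2$, then $H\le M^{-c}$.*

PROOF. The beta integral gives $b/(M+1)\le v(j)\le B/(M+1)$.

*Claim* (a). By Stirling's formula, $\max_ju(j)=O(M^{-1/2})$ for each of the finitely many $p\in F$.

*Claim* (b). Let $z_j=1+(j-Mp)^2/M$. Then $\sum_ju(j)z_j\le5/4$, and

$$\sum_j\frac1{z_j}\le1+\int_{-\infty}^\infty\frac{dx}{1+x^2/M}\le5\sqrt M .$$

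By Cauchy–Schwarz, $\big(\sum_j\sqrt{u(j)}\big)^2\le7\sqrt M$. So $D=\sqrt{7B}$ will do.

*Claim* (c). The function $j(j-1)/[M(M-1)]$ takes values in $[0,1]$. Its mean is $p^2$ under $u$, and $\int\theta^2\gamma(\theta)\,d\theta$ under $v$. The difference is $\int(\theta-p)^2\gamma(\theta)\,d\theta\ge b/12$. By Cauchy–Schwarz,

$$\frac b{12}\le\frac12\sum|u-v|=\frac12\sum|\sqrt u-\sqrt v|\,(\sqrt u+\sqrt v)\le\sqrt{1-H^2}.$$

So $H$ is bounded away from $1$. After decreasing $c$, this proves the claim for $2\le M\le D^8$. For larger $M$, part (b) gives $H\le M^{-1/8}$, and we may assume $c\le1/8$. □

**(5.4) LEMMA.** *Under the conditions of Theorem* 1.7, *as $n\to\infty$:*

(a) *$R_l\ge c^dN^{-d/2}$, whatever the data.*

(b) *$E_g\sqrt{R_l}=O(N^{-d/4})$.*

(c) *$\sum_{l<k<n}E_g\sqrt{R_k}=O(N^{-d/2})$.*

PROOF. Let $l\le k<n$, so that $g\in\Theta_k$. For $s\in C_k$, define $u_s$, $v_s$ and $H_s$ as above, from $M=2^{n-k}$, $p=g(s)$ and $\gamma=\gamma_s$. Let $X_s$ count the successes in cell $s$. Under $P_g$, the $X_s$ are independent with laws $u_s$. Hence

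$$R_k=\prod_{s\in C_k}\frac{v_s(X_s)}{u_s(X_s)},\qquad E_g\sqrt{R_k}=\prod_{s\in C_k}H_s .$$

Claim (a) follows from Lemma 5.3a. By Lemma 5.3b, $E_g\sqrt{R_k}=O(N^{-2^k/4})$ for each fixed $k\ge l$. This proves (b), and disposes of any fixed number of initial terms in (c).

For the remaining terms, fix $k_0>\max(l,n_1)$ with $c2^{k_0}\ge d$. The sequence $(n-k)2^k$ is nondecreasing for integers $k\le n-1$. So for $k_0\le k<n$, Lemma 5.3c gives

$$E_g\sqrt{R_k}\le2^{-c(n-k)2^k}\le2^{-d(n-k_0)} .$$

These terms add up to $O(nN^{-d})$, which is $O(N^{-d/2})$. □

The last lemma shows that the models $k\ge n$ stay away from $g$.

**(5.5) LEMMA.** *Let $0<\kappa\le b/64$, and let $G=\{h\colon\|h-g\|_1<\kappa\}$. Then $\tilde\pi_{k,n}(G)\le\exp(-2\kappa^2N)$ for all $k\ge n$, whatever the data.*

PROOF. Each $s\in C_k$ holds at most one subject. So under $\tilde\pi_{k,n}$ the $\theta_s$ are independent, and the density of $\theta_s$ is $\gamma_s(\theta)$ times one of $1$, $\theta/g(s)$ or $(1-\theta)/(1-g(s))$. In each case it is at least $b\theta(1-\theta)$. The posterior mean of $|\theta_s-g(s)|$ is therefore at least

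$$b\min_p\int_0^1|\theta-p|\,\theta(1-\theta)\,d\theta=\frac b{32}\ge2\kappa,$$

the minimum being attained at $p=1/2$. Apply Lemma 3.1 to $\|h-g\|_1=2^{-k}\sum_s|\theta_s-g(s)|$. □

PROOF OF THEOREM 1.7. *Claim* (a). Let $T_n=N^{d/2}\sum_{l<k<n}R_k$. The square root is subadditive, so $E_g\sqrt{T_n}=O(N^{-d/4})$ by Lemma 5.4c. This is summable in $n$, so $T_n\to0$ almost surely. By (5.1), (5.2) and Lemma 5.4a,

$$1-\tilde\pi_n(\Theta_l)\le\frac{\sum_{k>l}w_kR_k}{w_lR_l}\le\frac{T_n+a_n}{w_lc^d}. \tag{5.6}$$

If $a_n\to0$, then $\tilde\pi_n(\Theta_l)\to1$ almost surely. Corollary 4.6, with $j=l$, now gives consistency.

*Claim* (b). If $k<l$ and $w_k>0$, then $g$ lies outside the compact set $\Theta_k$. Take $\kappa$ in Lemma 5.5 so small that $G$ misses all these sets. Let $Z_n=W_n^{-1}\sum_{l\le k<n}w_kR_k$. By (5.1), (5.2) and Lemma 5.5,

$$\tilde\pi_n(G)\le\frac{Z_n}{1+Z_n}+\exp(-2\kappa^2N). \tag{5.7}$$

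By Lemma 5.4b and c, there is a constant $D_1$ such that

$$E_g\sqrt{Z_n}\le D_1a_n^{-1/2}. \tag{5.8}$$

Suppose $a_n\ge a>0$ for infinitely many $n$. For these $n$, Markov's inequality gives $Z_n\le4D_1^2/a$ with probability at least $1/2$. By (5.7), $\tilde\pi_n(G)$ does not tend to $1$, even in probability.

*Claim* (c). The right side of (5.8) is summable along the given subsequence. So $Z_n\to0$ almost surely along it, and then $\tilde\pi_n(G)\to0$ by (5.7). □

**(5.9) EXAMPLE.** The requirement $g\in\Theta_l$ cannot be dropped from the definition of $l$. Let $g(x)=(1+x_1)/3$, and let $\pi_0$ be uniform. For $k\ge1$ and $s\in C_k$, let $\gamma_s$ equal $5/3$ on the half of $[0,1]$ that contains $g(s)$, and $1/3$ on the other half. Then $\gamma_s$ has mean $g(s)$, so the $\pi_k$ are $\Gamma$-uniform with $n_1=1$.

Take $w_k=0.4\,(0.6)^k$. The least index with positive weight is $0$, and $2^{n/2}W_n$ tends to $0$ exponentially. However, $l=1$ and $a_n=(1.2)^n$, so $\pi$ is inconsistent at $g$.

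## References

BARILETTO, N. and WALKER, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

BARRON, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, Dept. Statistics, Univ. Illinois.

BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

CHOI, T. and RAMAMOORTHI, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3** 170–186.

CORAM, M. A. (2002). *Nonparametric Bayesian Classification*. Ph.D. dissertation, Stanford Univ. arXiv:math/0603228.

CORAM, M. and LALLEY, S. P. (2006). Consistency of Bayes estimators of a binary regression function. *Ann. Statist.* **34** 1233–1269.

DIACONIS, P. and FREEDMAN, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.* **18** 1317–1327.

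DIACONIS, P. and FREEDMAN, D. A. (1993). Nonparametric binary regression: A Bayesian approach. *Ann. Statist.* **21** 2108–2137.

DIACONIS, P. and FREEDMAN, D. (1995). Nonparametric binary regression with random covariates. *Probab. Math. Statist.* **15** 243–273.

HOEFFDING, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27** 713–721.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KLEIJN, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

WALKER, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

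WALKER, S. G., LIJOI, A. and PRÜNSTER, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* **92** 765–778.
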